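# Existence and Uniqueness of Local Minimizers of the Penalized Likelihood in Cubic Spline Smoothing of a Normal Mean and Variance at Equally Spaced Points

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The penalized likelihood for jointly smoothing a normal mean and log standard deviation is unbounded, so the estimator must be defined as a local minimizer. We determine when there is one such minimizer, many, or none. The setting has $n$ equally spaced design points, normal errors, true functions in $W_2^2$, and cubic spline penalties with a common smoothing parameter $\lambda$, at most a small constant. Uniqueness has a sharp threshold at $\lambda=1/(48\,n\log n)$. Above it by any fixed factor, with probability tending to one, the consistent root is the only local minimizer in the whole parameter space. Below it by any fixed factor, there are many local minimizers at which the fitted variance collapses. These persist until $\lambda$ is of order $n^{-4}\log n$. Below a small multiple of that order the penalized likelihood equations have no root at all.

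*AMS subject classifications.* Primary 62G08; Secondary 62G20, 41A15.

*Key words and phrases.* Penalized Likelihood, Heteroscedastic Regression, Multiple Roots, Variance Collapse, Smoothing Splines.

## 1. Introduction

### 1.1. Motivation

Cox and O'Sullivan[3] analyze penalized likelihood in the manner of Cramér. They show that the likelihood equations have a locally unique root near the true parameter; see also [4, 5]. For a strictly convex likelihood this identifies the estimator. One of their examples is not convex, however. In example (ii) of their section 1.2, the mean and the log standard deviation of a normal response are smoothed together. Here the penalized likelihood has no global minimizer, whatever the data and the smoothing parameter.

Estimators of this kind are widely used; see Cole and Green[2], Yuan and Wahba[14], and Rigby and Stasinopoulos[10]. In practice one accepts the local minimizer that an iteration produces. It is therefore natural to ask whether this must be the root to which the theory refers, and whether a root need exist. Reeds[9] studied the corresponding question of false maxima for the Cauchy location model.

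The closest work on the present problem is by Wong-Toi, Boyd, Fortuin and Mandt[12, 13]. They observe abrupt transitions between smooth and interpolating fits as the regularization varies. For a related continuum functional, they prove ill-posedness when a penalty is removed, and existence when the precision is confined to a bounded range. They do not derive the location of the transitions. We know of no earlier theorem for the spline estimator that gives uniqueness over the whole parameter space, or a threshold for the existence of roots.

### 1.2. The Penalized Likelihood Method

Let $\theta=(\mu,\tau)$, where $\mu$ is the mean and $e^{-\tau}$ the standard deviation. The parameter space is $\Theta=W_2^2([0,1];\mathbb R^2)$, and the penalized likelihood is

$$l_{n\lambda}(\theta)=\frac1n\sum_{i=1}^n\Big\{-\tau(x_i)+\tfrac12e^{2\tau(x_i)}[Y_i-\mu(x_i)]^2\Big\}+\lambda\int_0^1(\mu''^2+\tau''^2)\,dx .$$

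If $\mu$ interpolates the data and $\tau$ is a constant tending to infinity, then $l_{n\lambda}\to-\infty$. A *root* is a point of $\Theta$ where the derivative of $l_{n\lambda}$ vanishes. Local minimizers are understood in the norm topology of $\Theta$.

### 1.3. Main Asymptotic Results

Put
$$\lambda_n^*=\frac1{48\,n\log n}.$$
For equally spaced points, normal errors and a true parameter in $\Theta$, Theorem 2.1 gives the following with probability tending to one. Here $0<\delta<1/2$ is arbitrary, and $\lambda_0,c_0,C_0$ are constants.

| Smoothing parameter | Conclusion |
|---|---|
| $(1+\delta)\lambda_n^*\le\lambda\le\lambda_0$ | exactly one local minimizer |
| $C_0n^{-4}\log n\le\lambda\le(1-\delta)\lambda_n^*$ | at least $n^{\delta/8}$ local minimizers |
| $0<\lambda\le c_0n^{-4}\log n$ | no root |

For cubic splines, Theorem 2.2 of [3] requires $n^{-2/3}\ll\lambda\ll1$. All of that range, including the usual choice $\lambda\asymp n^{-4/5}$, lies in the first row.

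The constant $1/48$ has an informal explanation. The equation for $\tau$ is that of a uniformly loaded beam, and the supporting forces are the squared standardized residuals. Where the mean interpolates the data these forces disappear. A beam resting only on its ends has end slope $1/(48n\lambda)$ per design spacing. It turns out that the data permit a passage from uninterpolated to interpolated observations only if $\tau$ rises by about $\log n$ or more in one spacing. Equating the two slopes gives $\lambda_n^*$.

### 1.4. Some Comments

Section 3 treats the consistent root by a standard argument. The new results are in sections 4, 5 and 6. They rest on estimates for smoothing splines that are uniform over all weights, given in section A1.

The uniqueness assertion concerns local minimizers, and does not exclude saddle points. The lower threshold is determined only up to a constant factor. Other designs, other penalty orders and separate smoothing parameters are not treated.

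## 2. Results for Joint Smoothing of Mean and Variance

### 2.1. Assumptions

**Assumption A.** (i) *The design points are $x_i=(i-\frac12)/n$.*

(ii) *$Y_i=\mu_0(x_i)+\xi_i$, where $\xi_i=e^{-\tau_0(x_i)}\epsilon_i$ and the $\epsilon_i$ are independent standard normal.*

(iii) *$\theta_0=(\mu_0,\tau_0)$ is a fixed element of $\Theta$.*

### 2.2. Derivatives

From now on functions are written in the variable $t=nx+\frac12$. The design points become the *sites* $1,\dots,n$, and $f_i$ means $f(i)$. Put

$$\kappa=2n^4\lambda,\qquad b=\frac{n^3}{24\kappa}=\frac1{48n\lambda},\qquad z=\tau-\tfrac12\log\kappa,\qquad u_i=e^{2z_i},\qquad r_i=Y_i-\mu_i .$$

Then

$$n\,l_{n\lambda}+\tfrac n2\log\kappa=B(z)+\frac\kappa2\Big\{\sum u_ir_i^2+\int\mu''^2\Big\},\qquad B(z)=\frac\kappa2\int z''^2-\sum z_i. \tag{2.1}$$

Let $E(u)$ be the minimum over $\mu$ of the term in braces, and let $\Phi(z)=B(z)+\frac\kappa2E(u)$. A local minimizer of $\Phi$ among natural cubic splines, together with the minimizing $\mu$, is a local minimizer of $l_{n\lambda}$.

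We identify a natural cubic spline $f$ having knots at the sites with its vector of values. Let $\Delta f_i=f_{i-1}-2f_i+f_{i+1}$. The following facts are standard; see Green and Silverman[8]. We have $\int f''^2=f^TKf$ for a matrix $K$ with $0\le K\le48I$. The entry $(Kf)_i$ is the jump of $f'''$ at $i$, and
$$f''_{i-1}+4f''_i+f''_{i+1}=6\Delta f_i\qquad(1<i<n).$$

Let $U=\operatorname{diag}(u_i)$. The roots are the pairs of natural splines satisfying

$$g:=K\mu=Ur,\qquad\kappa(Kz)_i=1-q_i,\qquad\text{where }q_i=\kappa u_ir_i^2=\kappa g_i^2/u_i. \tag{2.2}$$

Since $K$ annihilates linear functions, every root has

$$\sum q_i=n,\qquad\sum iq_i=n(n+1)/2. \tag{2.3}$$

It also satisfies

$$\Delta^2Y_i=\Delta^2r_i+\tfrac16(g_{i-1}+4g_i+g_{i+1}),\qquad3\le i\le n-2. \tag{2.4}$$

The second derivative of $nl_{n\lambda}$ in the direction $(\nu,\eta)$ is

$$\sum\{e^{2\tau_i}(\nu_i-2r_i\eta_i)^2-2q_i\eta_i^2\}+\kappa\int(\nu''^2+\eta''^2). \tag{2.5}$$

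Take $\eta$ linear. Let $\nu$ be the natural spline with $\nu_i=2r_i\eta_i$ where $z_i>3$, and $\nu_i=0$ elsewhere. Then $\kappa\nu^TK\nu\le192e^{-6}\sum_{z_i>3}q_i\eta_i^2$, and $192e^{-6}<\frac12$. Hence at a local minimizer

$$\sum_{z_i>3}q_i\eta_i^2\le2\sum_{z_i\le3}q_i\eta_i^2\qquad\text{for every linear }\eta. \tag{2.6}$$

### 2.3. Asymptotic Notation

Write $L=\log n$. The letters $c,C$ denote positive constants, which may depend on $\theta_0$ and may change between appearances. Dependence on $\delta$ is shown by a subscript. All $O$ and $o$ terms are uniform over the values of $\lambda$ under discussion.

Let $\omega=\sqrt3-2$ and $N=\lceil10L\rceil$, and define
$$T_k(y)=6\sum_{l=1}^N\omega^l\Delta y_{k+l},\qquad1\le k\le n-N-1.$$
This depends only on $y_k,\dots,y_{k+N+1}$. The coefficient of $y_k$ is $6\omega$, and the absolute coefficients have bounded sum. Since $\omega^2+4\omega+1=0$, the sum telescopes for a natural spline $f$:

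$$T_k(f)=\omega f''_k-f''_{k+1}+O(n^{-13}\|f''\|_\infty). \tag{2.7}$$

For a set $Q$ of $\ell\ge2$ consecutive sites, let $\bar Q$ be the set of points within $\frac12$ of $Q$. Put $|f|_Q=\sup_{\bar Q}(|f|+\ell|f'|)$. Comparing $f$ with a tangent line gives

$$|f|_Q\le C\Big\{\ell^{-1}\sum_Q|f_i|+\ell^{3/2}\Big(\int_{\bar Q}f''^2\Big)^{1/2}\Big\}. \tag{2.8}$$

Let $H=\lceil n^{0.55}\rceil$. We fix a partition of the sites into *blocks* of between $H$ and $2H$ consecutive sites.

### 2.4. A Summary of Asymptotic Results

**Theorem 2.1** *Suppose Assumption A holds. There are positive constants $\lambda_0,c_0,C_0,c$ such that, for each $\delta\in(0,\frac12)$, the following hold simultaneously in $\lambda$ with probability tending to one.*

(a) *If $(1+\delta)\lambda_n^*\le\lambda\le\lambda_0$, then $l_{n\lambda}$ has exactly one local minimizer $\hat\theta_{n\lambda}$ in $\Theta$.*

(b) *If $C_0n^{-4}\log n\le\lambda\le(1-\delta)\lambda_n^*$, then $l_{n\lambda}$ has at least $n^{\delta/8}$ local minimizers, each with fitted variance at most $1/(2n^4\lambda)$ at $cn$ or more design points.*

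(c) *If $0<\lambda\le c_0n^{-4}\log n$, then $l_{n\lambda}$ has no root.*

*Moreover, along any deterministic sequence of $\lambda$'s in the range* (a),

$$\frac1n\sum_i|\hat\theta_{n\lambda}(x_i)-\theta_0(x_i)|^2=O_p(\lambda+n^{-1}\lambda^{-1/4}). \tag{2.9}$$

**Proof:** Part (a) and (2.9) follow from Theorems 3.1, 4.1 and 4.2. Part (b) follows from Theorems 5.1 and 5.2, since $z_i\ge0$ means $e^{-2\tau_i}\le1/\kappa$. Part (c) is Theorem 6.1. These theorems hold on the event of Lemma A2.1, whose probability tends to one. *Q.E.D.*

Throughout sections 3 to 6, $n$ is large and the data lie in that event. Its seven properties are cited as (E1)–(E7). They also hold for the data in reverse order, so we may reflect the interval when convenient. We take $\lambda_0\le\frac12$, so that $\kappa\le n^4$.

## 3. The Consistent Root

**Theorem 3.1** *There are $\gamma,\lambda_0>0$ such that, for $n^{-3/2}\le\lambda\le\lambda_0$, exactly one root satisfies $\|\theta-\theta_0\|_\infty\le\gamma$. It is a local minimizer and satisfies* (2.9).

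**Proof:** Put $\|f\|_\kappa^2=\sum f_i^2+\kappa\int f''^2$, summed over components in the case of a pair. By (2.8) with $\ell=\lceil\kappa^{1/4}\rceil$,

$$\|f\|_\infty^2\le C\kappa^{-1/4}\|f\|_\kappa^2. \tag{3.1}$$

Since $H^4\le\kappa$, (2.8) also gives $\sum_Q|f|_Q^2\le C\|f\|_\kappa^2/H$, the sum being over blocks. So each noise sequence $\zeta$ in (E2) satisfies

$$\Big|\sum\zeta_if_i\tilde f_i\Big|\le CLH^{-1/2}\|f\|_\kappa\|\tilde f\|_\kappa. \tag{3.2}$$

At $\theta_0$, the form (2.5) equals $\sum(e^{2\tau_{0i}}\nu_i^2+2\eta_i^2)+\kappa\int(\nu''^2+\eta''^2)$ plus two sums of type (3.2). Moving $\theta$ by at most $\gamma\le1$ in supremum norm changes the form by at most
$$C\gamma\sum(1+\epsilon_i^2)(\nu_i^2+\eta_i^2)\le C\gamma\|(\nu,\eta)\|_\kappa^2.$$
Thus, for small $\gamma$, the form is at least $c\|(\nu,\eta)\|_\kappa^2$ throughout the ball.

It follows that $nl_{n\lambda}$ has a unique minimizer $\hat\theta$ on the ball, and that no other point of the ball is a root. Also $\|\hat\theta-\theta_0\|_\kappa\le CS$, where $S$ is the dual norm of the score at $\theta_0$. That score is
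$$-\sum e^{2\tau_{0i}}\xi_i\nu_i+\sum(\epsilon_i^2-1)\eta_i+\kappa\int(\mu_0''\nu''+\tau_0''\eta'').$$
We have $\kappa\int|\theta_0''|^2\le Cn\lambda$. Hence (3.2) with $\tilde f=1$ gives $S^2\le Cn(L^2/H+\lambda)$. By (3.1), $\|\hat\theta-\theta_0\|_\infty^2\le o(1)+C\lambda_0^{3/4}$, so $\hat\theta$ is interior when $\lambda_0$ is small.

Finally, independence and (3.1) give $\mathrm E S^2\le Cn(\kappa^{-1/4}+\lambda)$, which proves (2.9). *Q.E.D.*

## 4. Uniqueness of the Local Minimizer

In this section $(1+\delta)\lambda_n^*\le\lambda\le\lambda_0$, so that $b\le L/(1+\delta)$. We first collect bounds valid at every root.

By (2.2), $\kappa z''(t)=\sum_i(t-i)_+(1-q_i)$. For $1\le t\le n$ we have
$$t(t-1)/2\le\sum_i(t-i)_+\le t^2/2,\qquad(t-i)_+\le(t-1)\frac{n-i}{n-1}.$$
Using (2.3), $q_i\ge0$ and reflection, we obtain
$$-\tfrac12(t-1)(n-t)\le\kappa z''(t)\le\tfrac12\min(t,n+1-t)^2.$$
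Consequently

$$|z''|\le3L/n,\qquad\int(z'')_-\le2b,\qquad\int(z'')_+\le(1+o(1))b. \tag{4.1}$$

Let $\rho=(n/\kappa)^{1/2}$, so that $\rho\le5\sqrt L/n$. Since $q_i\le n$,

$$|r_i|\le\rho e^{-z_i},\qquad|g_i|\le\rho e^{z_i}. \tag{4.2}$$

Lemma A1.2(i) and (E1) give

$$|\mu'|+|\mu''|\le C\sqrt L,\qquad q_i\le n^7e^{-2|z_i|}. \tag{4.3}$$

Splitting the sites according as $|z_i|\le4L$ or not, we get $\sum q_i|z_i|\le CnL$. Now $\kappa\int z''^2=\sum(1-q_i)z_i$, so

$$\sum|z_i|+\kappa\int z''^2\le2\sum(z_i)_++CnL. \tag{4.4}$$

**Theorem 4.1** *In this range of $\lambda$, every local minimizer has $z\le3$ on $[1,n]$.*

**Proof:** Suppose $\max_{[1,n]}z>3$. By (2.6) with $\eta=1$, some site has $z_i\le3$. So $z$ takes the value 3.

*Step 1. If $z(a)=3$ and $a\in[1,n]$, then $|z'(a)|\ge L/16$.* Otherwise (4.1) gives $|z_i|\le L/2$ at seven consecutive sites within distance 6 of $a$. By (4.2), $|r_i|$ and $|g_i|$ are at most $5\sqrt{L/n}$ there. Then (2.4) at the middle three sites contradicts (E3).

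We also note a consequence of (4.1). If $|z'(a)|\ge L/16$, then

$$|z'(t)-z'(a)|\le|z'(a)|/2\qquad\text{for }|t-a|\le n/100. \tag{4.5}$$

*Step 2. The set $\{z>3\}$ has a component $I\subset[1,n]$ of length at least $cn$.* Let $\beta=\max|z'|\ge L/16$. By (4.5), $\sum|z_i|\ge cn^2\beta$. Then (4.4) gives $\max z\ge cn\beta$. The component containing the maximum has an endpoint where $z=3$, so its length is at least $(\max z-3)/\beta\geq cn$.

*Step 3. At an endpoint $a$ of $I$ with $z(a)=3$, we have $|z'(a)|\ge(1-o(1))L$.* By reflection take $a$ to be the left endpoint. Let $j=\lfloor a\rfloor$, $k\in\{j,j+1\}$ and $a'=\max(1,a-n/100)$. On $[a',k+1]$,
$$\mu(t)=P(t)+\tfrac16\sum_{a'\le i\le k}g_i(t-i)_+^3,$$
where $P$ is a cubic polynomial. The first two derivatives of the second term are bounded there by
$$G_k=\sum_{a'\le i\le k}(k+1-i)^2|g_i|.$$

If $a'=1$, then $P$ is linear. Otherwise $|P'|\le C\sqrt L+G_k$ on an interval of length at least $n/100$, by (4.3). Markov's inequality for polynomials then gives $|P''|\le C(\sqrt L+G_k)/n$ on that interval.

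In either case, (2.7) and $Y=\mu+r$ yield

$$|T_k(Y)|\le C\Big\{\max_{k\le i\le k+N+1}|r_i|+G_k+\frac{\sqrt L}n\Big\}\le C\frac{\sqrt L}ne^{|z_k|}. \tag{4.6}$$

The second inequality uses (4.2) and the fact that $z'\ge L/32$ on $[a',k+N+1]$.

Now $|z_j|+|z_{j+1}|\le z'(a)+7$. Multiplying (4.6) for $k=j$ and $k=j+1$, and using (E4), gives
$$n^{-1}L^{-2}\le CLn^{-2}e^{z'(a)}.$$
Thus $z'(a)\ge L-3\log L-C$.

*Step 4. There is a single crossing, and it is near the center.* If $z=3$ at both ends of $I$, Step 3 gives $\int(z'')_-\ge(2-o(1))L$. This contradicts (4.1). So after reflection $I=(a,n]$.

Step 3 and the last bound in (4.1) now give $z'\ge\delta L/2$ on $[1,a]$. Hence $z_i\le3$ exactly when $i\le j$. For those sites, (4.3) gives $q_i\le\min(n,Cn^{7-\delta(j-i)})$. Take $\eta(t)=t-j$ in (2.6):

$$\sum_{i>j}q_i(i-j)^2\le2\sum_{i<j}q_i(i-j)^2\le C_\delta n. \tag{4.7}$$

By (2.3) and the Cauchy–Schwarz inequality, $n(\frac{n+1}2-j)^2\le\sum q_i(i-j)^2$. Therefore $|j-n/2|\le C_\delta$.

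*Step 5. Such a crossing is unstable.* By (E4), $|T_j(Y)|$ and $|T_{j+1}(Y)|$ are at least $1/L$. Since $z_j\le3$, (4.6) with $k=j$ forces $z_j\le-L/2$.

Next use the first inequality of (4.6) with $k=j+1$. The residuals appearing there are at most $\rho$, and $G_{j+1}\le|g_{j+1}|+C\rho$. So $|g_{j+1}|\ge c/L$, and
$$q_{j+1}\ge c\kappa L^{-2}e^{-2z_{j+1}}.$$

For $i<j$, (4.3) and $|r_{j+1}|\le\rho$ give $|r_i|\le C\sqrt L\,(j+1-i)$. Hence
$$\sum_{i<j}q_i(i-j)^2\le C\kappa Le^{2z_{j-1}}.$$
The first inequality of (4.7) now implies $z_{j-1}+z_{j+1}\ge-C\log L$. But (4.1) gives $z_{j-1}+z_{j+1}=2z_j+o(1)\le-L+o(1)$, a contradiction. *Q.E.D.*

**Theorem 4.2** *In this range of $\lambda$, with $\lambda_0$ small enough, every root with $z\le3$ on $[1,n]$ satisfies $\|\theta-\theta_0\|_\infty\le\gamma$.*

**Proof:** Write $w=e^{2\tau}$, $\nu=\mu-\mu_0$ and $\eta=\tau-\tau_0$. By (4.4), $\sum|z_i|\le CnL$ and $\int z''^2\le CL^2/n^2$. Applying (2.8) with $\ell=\lceil n^{4/5}\rceil$ gives $|\tau'|\le CLn^{-3/5}$. Thus $H|\tau'|$ and $H|\eta'|$ are $o(1)$.

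Since $|g_i|\le e^6|r_i|$, (2.4) and (E2) give $\sum_Qr_i^2\ge cH$ on each block. Therefore $\sum w_i\le C\sum q_i=Cn$.

Given $\tau$, the function $\mu$ minimizes $\sum w_ir_i^2+\kappa\int\mu''^2$. Comparison with $\mu_0$, using (E2), shows that
$$\sum w_i\nu_i^2+\kappa\int\nu''^2\le Cn.$$
In particular $H^3\int\nu''^2\le1$.

On a block $Q$, let $\bar w,\bar\eta$ be the values at the first site, and let $\bar\nu$ be the root mean square of the $\nu_i$. By (2.8), $|\nu|_Q\le C(1+\bar\nu)$. So each of the functions $f=w\nu,\ w\nu\eta,\ e^{2\eta}\eta$ satisfies
$$|f|_Q\le C\bar w(1+|\bar\eta|)(1+\bar\nu)\le CL(1+\bar w+\bar w\bar\nu^2).$$
Here we used $\eta\le CL$, and $e^\eta|\eta|\le1$ for $\eta<0$. Summing over blocks in (E2) gives

$$\Big|\sum f_i\zeta_i\Big|\le CL^2nH^{-1/2}\le n^{0.73}. \tag{4.8}$$

Put $\Gamma=n^{0.73}+n\lambda$. Test the two equations (2.2) against $\nu$ and $\eta$ respectively, noting that $q_i=e^{2\eta_i}\epsilon_i^2-2w_i\nu_i\xi_i+w_i\nu_i^2$. By (4.8),
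$$\sum w_i\nu_i^2+\kappa\int\nu''^2\le C\Gamma,$$
$$X:=\sum(e^{2\eta_i}-1)\eta_i+\kappa\int\eta''^2\le C\Gamma(1+\|\eta\|_\infty).$$

We have $(e^{2x}-1)x\ge c\min(|x|,x^2)$. So (2.8) with $\ell=\lceil\kappa^{1/4}\rceil$ gives
$$\|\eta\|_\infty\le C\{X/\ell+(X/\ell)^{1/2}\}.$$
The ratio $\Gamma/\ell\le C(n^{-0.01}+\lambda_0^{3/4})$ is small, and it follows that $\|\eta\|_\infty^2\le C\Gamma/\ell$. Then $w$ is bounded below, and (3.1) gives the same bound for $\nu$. *Q.E.D.*

## 5. Existence of Collapsed Minimizers

Both constructions start from sites $p_1<\dots<p_J$, with $J\ge2$. Let $z^0$ minimize $B$ subject to $z(p_j)=0$ for all $j$. There are multipliers $F_j$ such that
$$\kappa Kz^0=\mathbf 1-\sum_jF_j\mathbf 1_{p_j},$$
where $\mathbf 1$ is the vector of ones and $\mathbf 1_p$ is the $p$th unit vector. For any $v$,

$$\Phi(z^0+v)=B(z^0)+\frac\kappa2\int v''^2-\sum_jF_jv(p_j)+\frac\kappa2E(u). \tag{5.1}$$

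**Theorem 5.1** *Suppose $\kappa\ge n^{3/2}$ and $b\ge(1+\delta)L$. There are at least $n^{\delta/8}$ local minimizers having $z_i>0$ at all but $2n/L$ sites.*

**Proof:** Let $\alpha=\delta/8$ and $\rho=(n/\kappa)^{1/2}\in[n^{-1},n^{-1/4}]$. By (E5), choose $p_1\le n/L$ with
$$\rho n^\alpha\le|T_{p_1}(Y)|\le4\rho n^\alpha.$$
Choose $p_2$ in the same way at the right end. There are at least $n^\alpha$ such pairs.

Let $A$ be the set of sites strictly between $p_1$ and $p_2$. Let $s$ be the natural spline with knots $A$ that interpolates $Y$ on $A$, and put $e_j=Y_{p_j}-s(p_j)$. The spline $s$ is linear to the left of $p_1+1$. So (2.7) and Lemma A1.2(i) give $T_{p_1}(Y)=6\omega e_1+O(n^{-12})$. Hence $|e_1|\asymp\rho n^\alpha$, and likewise for $e_2$.

The multipliers satisfy $F_1+F_2=n$ and $F_1p_1+F_2p_2=n(n+1)/2$, so $F_j\sim n/2$. Define $v_j^*$ by
$$\kappa e_j^2\exp(2v_j^*)=F_j.$$
Then $v_j^*=-\alpha L+O(1)$. Consider the compact set of natural splines
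$$\mathcal C=\Big\{v:\ \kappa\int v''^2\le n,\quad|v(p_j)-v_j^*|\le1\ \text{ for }j=1,2\Big\}.$$

Uniformly in $t$, $\kappa(z^0)''(t)=-t(n-t)/2+o(n^2)$. On $\mathcal C$ we have $|v'|\le n\kappa^{-1/2}+CL/n=o(b)$. So $z=z^0+v$ satisfies
$$z'(t)=b\{1-6x^2+4x^3+o(1)\},\qquad x=t/n.$$
The polynomial equals 1 at $x=0$. Its mean over $[0,x]$ is at least $5/8$ for $x\le\frac12$, and it is odd about $x=\frac12$. It follows that $z_i>0$ on $A$ and $z_i<0$ at the other sites. Moreover, if $d_i\ge1$ is the distance from $i$ to $\{p_1,p_2\}$, then

$$|z_i|\ge(1+\delta/2)L+(d_i-1)L/2. \tag{5.2}$$

We now evaluate $E(u)$ on $\mathcal C$, using $\partial E/\partial u_i=r_i^2=g_i^2/u_i^2$ and Lemma A1.2(i). First raise the weights on $A$ to infinity, one at a time. This changes $E$ by at most $CL\sum_Au_i^{-1}$. Then lower the weights outside $[p_1,p_2]$ to zero. During this second stage $r_i^2\le CL(1+d_i)^2$. By (5.2), the total change in $\kappa E$ is at most
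$$C\kappa Ln^{-2-\delta}=o(n).$$

With the resulting weights, the minimum value is
$$\int s''^2+\min_f\Big\{\sum_ju_{p_j}[e_j-f(p_j)]^2+\int f''^2\Big\},$$
where $f$ ranges over functions vanishing on $A$. For such $f$ we have $f(p_1)=\Delta f_{p_1+1}$, and similarly at $p_2$. Hence $\int f''^2\ge c\sum_jf(p_j)^2$. As $u_{p_j}\le Cn^{-2\alpha}$, the last minimum equals $(1+o(1))\sum_ju_{p_j}e_j^2$.

Put $y_j=v(p_j)-v_j^*$. By (5.1), uniformly on $\mathcal C$,
$$\Phi(z^0+v)=\text{constant}+\frac\kappa2\int v''^2+\sum_jF_j\big(\tfrac12e^{2y_j}-y_j\big)+o(n).$$
On the boundary of $\mathcal C$, this exceeds by at least $cn$ its value at the linear $v$ with $y_1=y_2=0$. So the minimum over $\mathcal C$ is interior. Different pairs $(p_1,p_2)$ give different sign patterns of $z$, and therefore different local minimizers. *Q.E.D.*

For smaller $\kappa$ we use many supports.

**Theorem 5.2** *There is $C_1$ such that, for $C_1L\le\kappa\le n^{3/2}$, there are at least $(3/2)^{n^{1/5}}$ local minimizers having $z_i>0$ at $cn$ or more sites.*

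**Proof:** Let $h$ be a small absolute constant and $C_2$ a large constant. Put
$$J=\lfloor n/(C_2L+\kappa^{1/2}L^{1/3})\rfloor,\qquad R=n/J.$$
Then

$$J\ge n^{1/5},\qquad\varepsilon:=\kappa^2L/R^4\le L^{-1/3},\qquad R/\kappa\le2C_2/C_1+o(1). \tag{5.3}$$

Divide $[\frac12,n+\frac12]$ into $J$ cells of length $R$, with centers $t_j$. In cell $j$ take three windows of length $hR/2$, centered at $t_j-hR$, $t_j$ and $t_j+hR$. For large $C_2$, (E6) provides in each window a *spike*, that is, a site $p$ with
$$Y_p\ge A_0,\qquad|Y_i|\le|i-p|\quad\text{for all }i\ne p.$$
The absolute constant $A_0$ is specified in Step 3. Fix one spike per window, and let $p_j$ be any of the three in cell $j$. This gives $3^J$ choices.

*Step 1. The function $z^0$.* Let $M_j=\kappa(z^0)''(p_j)$ and $d_j=p_{j+1}-p_j=R(1+O(h))$. On $[p_j,p_{j+1}]$, the function $\kappa(z^0)''$ is the linear interpolant of $M_j$ and $M_{j+1}$, minus $(t-p_j)(p_{j+1}-t)/2$, plus $O(1)$.

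Since $z^0$ vanishes at the $p_j$, its second derivative is orthogonal to the interior hat functions with these knots. Thus
$$d_{j-1}M_{j-1}+2(d_{j-1}+d_j)M_j+d_jM_{j+1}=\tfrac14(d_{j-1}^3+d_j^3)+O(R).$$
The free ends give $M_1,M_J=R^2(\frac18+O(h))$. By diagonal dominance,
$$|M_j-R^2/12|\le R^2\big(\tfrac1{24}+O(h)\big)\qquad\text{for all }j.$$
So the slope of $\kappa(z^0)''$ just left of $p_j$ is within $R(\frac1{12}+O(h))$ of $R/2$. The slope just right of $p_j$ is equally close to $-R/2$. For small $h$ we conclude that

$$R/2\le F_j\le2R,\qquad|\kappa(z^0)''|\le R^2,\qquad\kappa(z^0)''(t)\ge R^2/30\ \text{ for }|t-t_j|\le7hR. \tag{5.4}$$

*Step 2. A constrained minimizer.* Minimize (5.1) subject to $v(p_j)\le0$ for all $j$. The minimum is attained at a natural spline, because $F_j>0$ and $E\ge0$. We show that on every cell

$$\int_{\text{cell }j}(\kappa v'')^2\le C\varepsilon R^5,\qquad|v(p_j)|\le C\varepsilon R^4/\kappa. \tag{5.5}$$

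The argument is a form of the hole-filling device of Widman[11]. Let $V_k$ be the union of the cells with index within $2k$ of $j$. Put
$$D_k=\frac\kappa{R^5}\Big\{\frac\kappa2\int_{V_k}v''^2+\sum_{p_l\in V_k}F_l|v(p_l)|\Big\},\qquad X_k=D_{k+1}-D_k.$$

Take a cutoff $0\le\chi\le1$, equal to 0 on $V_k$ and to 1 off $V_{k+1}$, with $|\chi'|\le C/R$ and $|\chi''|\le C/R^2$. On a side where $V_{k+1}\setminus V_k$ has fewer than two cells, let $\chi=0$. On two adjacent cells,
$$\int(\chi v)''^2\le C\int v''^2+CR^{-3}\{v(p_l)^2+v(p_{l+1})^2\}.$$

The function $\chi v$ is feasible. Substituting it for $v$ alters at most $C(k+1)R$ weights. By Lemma A1.2(iv), each alteration changes $E$ by at most $CL$. Minimality of $v$ therefore gives
$$D_k\le C_3\{X_k+X_k^2+(k+1)\varepsilon\}.$$

Suppose $D_k>C_3(k+1)\varepsilon+2C_3^2\varepsilon$ for some $k$. Then $X_k+X_k^2>2C_3\varepsilon$, so $X_k>C_3\varepsilon$, and the supposition holds for $k+1$ as well. This is impossible, since $X_k=0$ for large $k$. Hence $D_0\le C\varepsilon$, which is (5.5).

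*Step 3. The constraints are inactive.* Let $z=z^0+v$. The first order conditions are
$$\kappa(Kz)_i=1-q_i-\Lambda_i,\qquad\text{with }\Lambda_i\ge0.$$
So the slope of $\kappa z''$ increases by at most 1 at each site. This implies
$$\kappa z''(t)\ge\tfrac12\kappa\{z''(t+s)+z''(t-s)\}-\tfrac12(s+1)^2.$$
Average over $0<s<hR$ and use (5.4) and (5.5). For small $h$,

$$\kappa z''(t)\ge R^2/40\qquad\text{for }|t-t_j|\le5hR. \tag{5.6}$$

Write $p=p_j$. Take $\phi$ supported in cell $j$, with $0\le\phi\le1$, $\phi(p)=1$ and $|\phi''|\le CR^{-2}$. Then

$$q_p\le\sum\phi_i-\kappa\int z''\phi''\le CR. \tag{5.7}$$

Suppose $z_p=0$, so that $u_p=1$. By (5.6), the weights are at least 1 at the next two sites on one side, say $p+1$ and $p+2$. In the notation of Lemma A1.2(ii),
$$k_p\ge\psi_{p+1}^2+\psi_{p+2}^2+\int\psi''^2\ge c,$$
because $1=\psi_p=\Delta\psi_{p+1}+2\psi_{p+1}-\psi_{p+2}$. Since $p$ is a spike, the same lemma gives
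$$r_p\ge\frac{k_pY_p-C}{1+k_p},$$
with absolute constants. Choose $A_0$ so that this is at least 1. Then $q_p\ge\kappa$, which contradicts (5.7) and (5.3) when $C_1$ is large. Thus $z$ is an unconstrained local minimizer.

*Step 4. Counting.* By (5.5), $z(p_j)=o(R^4/\kappa)$. By (5.6), $z$ is then positive at distances between $hR$ and $2hR$ on at least one side of each $p_j$. So $z_i>0$ at $cn$ or more sites.

By (5.6) again, a given $z$ cannot be $o(R^4/\kappa)$ at all three chosen spikes of a cell. Each local minimizer therefore arises from at most $2^J$ of the $3^J$ choices. *Q.E.D.*

## 6. Nonexistence of Roots

Here a single stretch of unusually quiet data forces a collapse that spreads to an end of the interval. The idea of a rare nucleus that then grows without limit is borrowed from the critical droplets of Aizenman and Lebowitz[1].

Let $\varphi(x)=\min(x^2,x^{1/2})$. By (E7) there are $\ell=c_1L$ and a site $o$, at distance at least $L^4$ from the ends, such that

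$$Y_j^2\le\varphi\big((1+|j-o|)/\ell\big)\qquad\text{for all }j. \tag{6.1}$$

**Theorem 6.1** *If $\kappa/\ell$ is below a sufficiently small absolute constant, there is no root.*

**Proof:** Suppose a root exists. Let $s\ge\ell^{1/2}$, and let $I\subset[o-2s,o+2s]$ be an interval of sites. We apply Lemma A1.2(iii).

By (6.1), sites with $|j-o|\le4s$ have $Y_j^2\le C\varphi(s/\ell)\le Cs/\ell$. The other sites have
$$Y_j^2\operatorname{dist}(j,I)^{-1/2}\le C\ell^{-1/2}\le Cs/\ell.$$
Also $(1+1/x)\varphi(x)\le2x$. So for any fixed $C_4$, once $\kappa/\ell$ is small enough,

$$\operatorname{df}(I)\le C_4(1+\ell/s)\quad\text{implies}\quad\sum_Iq_i\le s/16. \tag{6.2}$$

Let $V_k=\sum_{i\le k}(1-q_i)$. This is the value of $\kappa z'''$ on $(k,k+1)$, and $V_n=0$.

Take $s_0=\lceil\ell^{1/2}\rceil$ and $I=[o-s_0,o+s_0]$. Then $\operatorname{df}(I)\le|I|\le C\ell/s_0$, so (6.2) gives $V_{o+s_0}-V_{o-s_0-1}\ge s_0$. Reflection replaces $V_k$ by $-V_{n-k}$ and preserves (6.1). We may therefore assume $V_{o+s_0}\ge s_0/2$.

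Now suppose $s\ge s_0$ is an integer with $V_{o+s}\ge s/2$. We claim that

$$\sum_{o+s<i\le k}q_i\le s/4\qquad\text{for }o+s\le k\le\min(o+2s,n). \tag{6.3}$$

Use induction on $k$, the first case being empty. If (6.3) holds up to $k-1$, then $z'''\ge s/(4\kappa)\ge s/\ell$ on $(o+s,k)$. So $z$ has at most three zeros on $[o+s,k]$. The sites in $(o+s,k]$ thus form at most four intervals $I$, on each of which $z$ has one sign.

If $3p+1$ of these sites have $|z_i|\le T$, then four of them are mutually at least $p$ apart. Their third divided difference is at most $CT/p^3$ and at least $s/(6\ell)$. Hence at most $3+C(T\ell/s)^{1/3}$ of the sites have $|z_i|\le T$. Summing over integer $T$, we find that each of the intervals satisfies
$$\operatorname{df}(I)\le1+\sum_Ie^{-2|z_i|}\le C(1+\ell/s).$$
Now (6.2) proves (6.3) for $k$.

By (6.3), $V_k\ge s/4$ throughout that range of $k$. Since $V_n=0$, we must have $o+2s<n$. Moreover $V_{o+2s}\ge s/2+s-s/4\ge s$. So $s$ can be doubled indefinitely while $o+2s<n$, which is absurd. *Q.E.D.*

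## A1. Smoothing Splines with Arbitrary Weights

Let $u_i\in[0,\infty]$, with at least two weights nonzero. Let $\mu=S_uy$ minimize $\sum u_i(y_i-\mu_i)^2+\int\mu''^2$, where an infinite weight means interpolation. Put $r=y-\mu$. For a set $A$ of at least two sites, let $S_Ay$ be the natural spline with knots $A$ that interpolates $y$ on $A$. All constants in this section are absolute.

The first lemma is known. A determinantal form is Corollary 4.2 of Fanuel, Schreurs and Suykens[7]. We include a short proof.

**Lemma A1.1** *$S_u=\sum_A\pi_AS_A$, where $\pi$ is a probability distribution depending only on $u$.*

**Proof.** Take $j$ with $0<u_j<\infty$. If only one other weight is nonzero, we may replace $u_j$ by $\infty$.

Otherwise let $\mu^0$ be the fit with $u_j=0$. Let $\psi$ minimize $\sum_{i\ne j}u_i\psi_i^2+\int\psi''^2$ subject to $\psi_j=1$, and let $k_j>0$ be the minimum. Then
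$$\mu=\mu^0+\frac{u_j}{u_j+k_j}(y_j-\mu_j^0)\psi.$$
So $S_u$ is a convex combination of the operators with $u_j=0$ and $u_j=\infty$. Repeat for the remaining weights. *Q.E.D.*

**Lemma A1.2** (i) *For all weights,*
$$\|\mu'\|_\infty+\|\mu''\|_\infty+\|K\mu\|_\infty\le C\|y\|_\infty,\qquad\|r\|_\infty\le Cn\|y\|_\infty.$$

*In the remaining parts the weights are finite and positive.*

(ii) *For a site $p$, let $\psi$ and $k_p$ be as in the preceding proof. Then $(u_p+k_p)r_p=y^TK\psi$, and*
$$|y^TK\psi-k_py_p|\le C\max_{j\ne p}|y_j|/|j-p|.$$

(iii) *For an interval of sites $I$, put $\operatorname{df}(I)=\min\{|I|,\ \sum_Iu_i,\ 1+\sum_Iu_i^{-1}\}$. Then*
$$\sum_Iu_ir_i^2\le C\operatorname{df}(I)\max_{j\in I}y_j^2+C\max_{j\notin I}y_j^2\operatorname{dist}(j,I)^{-1/2}.$$

(iv) *Changing one weight arbitrarily changes the minimum value $E(u)$ by at most $C\|y\|_\infty^2$.*

**Proof.** Let $A=\{a_1<\dots<a_m\}$ and $d_l=a_{l+1}-a_l\ge1$. We use the usual tridiagonal equations for cubic spline interpolation; see de Boor[6].

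(i) By Lemma A1.1 it suffices to treat $f=S_Ay$. If $s_l$ denotes the slope of the $l$th chord, then
$$d_lf'(a_{l-1})+2(d_{l-1}+d_l)f'(a_l)+d_{l-1}f'(a_{l+1})=3(d_ls_{l-1}+d_{l-1}s_l).$$
At the left end $2f'(a_1)+f'(a_2)=3s_1$, and similarly at the right end. Diagonal dominance gives $|f'(a_l)|\le6\|y\|_\infty$.

Between knots, $f'$ is a quadratic with bounded end values and bounded mean, so it is bounded. Markov's inequality then bounds $f''$ and $f'''$. The bound on $r$ follows because $f$ interpolates at $a_1$.

*A decay estimate.* Let $v$ be supported in an interval $I$. Put $\phi=S_Av$ and $M_l=\phi''(a_l)$, so that $M_1=M_m=0$. We may assume that $A$ meets $I$, since otherwise $\phi=0$.

Write $[y]_l$ for the change of slope at $a_l$ of the broken line through the points $(a_l,y_{a_l})$. For interior knots,

$$d_{l-1}M_{l-1}+2(d_{l-1}+d_l)M_l+d_lM_{l+1}=6[v]_l. \tag{A1.1}$$

Summation by parts gives $y^TK\phi=\sum_lM_l[y]_l$.

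Let $t_l=1+\operatorname{dist}(a_l,I)$. If $|y_j|\le(1+\operatorname{dist}(j,I))^\alpha$ for all $j$, where $0\le\alpha\le1$, then $|[y]_l|\le Ct_l^\alpha$.

Let $a_{l_1}$ be the first knot to the right of $I$, if there is one. For $l>l_1$ we have $[v]_l=0$. Backward induction in (A1.1) then gives $|M_l|\le|M_{l-1}|/2$. Since $t_l\le2\sum_{j=l_1}^ld_{j-1}$, it follows that

$$\sum_{l\ge l_1}t_l|M_l|^\beta\le4\sum_{l\ge l_1}d_{l-1}|M_l|^\beta,\qquad\beta=1,2. \tag{A1.2}$$

The same holds to the left of $I$.

(ii) We have $(U+K)r=Ky$ and $(U+K)\psi=(u_p+k_p)\mathbf 1_p$. These give the identity, and also $(K\psi)_p=k_p$. For the bound we may therefore take $y_p=0$ and $|y_j|\le|j-p|$.

By Lemma A1.1, $\psi$ is a mixture of the splines $\phi=S_A\mathbf 1_p$. Taking absolute values in (A1.1) and summing gives
$$\sum(d_{l-1}+d_l)|M_l|\le6\sum|[\mathbf 1_p]_l|\le24.$$
So (A1.2) with $\beta=1$ yields $|y^TK\phi|\le C\sum t_l|M_l|\le C$.

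(iii) By linearity we treat the data outside and inside $I$ separately.

First let $y$ vanish on $I$, with $|y_j|\le\operatorname{dist}(j,I)^{1/4}$. Then $[y]_l=0$ at all knots in $I$ except possibly the first and last. We have
$$\|\phi''\|_2^2\ge\tfrac16\sum d_l(M_l^2+M_{l+1}^2).$$
So (A1.2) with $\beta=2$ gives $t_lM_l^2\le C\|\phi''\|_2^2$. Using the geometric decay,
$$\sum_{l\ge l_1}t_l^{1/4}|M_l|\le C\|\phi''\|_2^{1/2}\sum_{l\ge l_1}|M_l|^{1/2}\le C\|\phi''\|_2.$$
Hence $(y^TKS_Av)^2\le C\|\phi''\|_2^2=Cv^TKS_Av$. Averaging over $A$ gives
$$(y^TKS_uv)^2\le Cv^TKS_uv\le Cv^TUv,$$
where we used $KS_u=U-U(U+K)^{-1}U$.

Now take $v=r$ on $I$ and $v=0$ elsewhere. Then $y^TKS_uv=r^TUv=v^TUv=\sum_Iu_ir_i^2$. So this sum is at most $C$.

Next let $y$ be supported in $I=[i_1,i_2]$, with $|y_j|\le1$. Comparison with the zero function and with the interpolant gives
$$\sum u_ir_i^2\le\min\Big(\sum_Iu_i,\ 48|I|\Big).$$

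For the third bound we may assume $|I|\ge5$. Let $s$ be the combination of the cubic B-splines centered at $i_1+2,\dots,i_2-2$ that interpolates $y$ at those sites. Its coefficients are at most 3 in absolute value, by diagonal dominance. Thus $Ks$ is bounded and supported in $I$. The data $y-s$ are bounded and supported on four sites, so they contribute at most $C$. The residual vector $\tilde r$ for the data $s$ satisfies
$$\sum u_i\tilde r_i^2\le\tilde r^T(U+K)\tilde r=\tilde r^TKs\le C\Big(\sum u_i\tilde r_i^2\Big)^{1/2}\Big(\sum_Iu_i^{-1}\Big)^{1/2}.$$
This completes (iii).

(iv) By (ii), $\partial E/\partial u_p=(y^TK\psi)^2/(u_p+k_p)^2$, where $\psi$ and $k_p$ do not depend on $u_p$. The integral over $(0,\infty)$ is $(y^TK\psi)^2/k_p$. This equals $4u_pr_p^2$ evaluated at $u_p=k_p$. Apply (iii) with $I=\{p\}$. *Q.E.D.*

## A2. Stochastic Bounds

**Lemma A2.1** *Suppose Assumption A holds. Fix $A_0>0$ and let $\alpha=\delta/8$. With probability tending to one, the following hold for the data and for the data in reverse order.*

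(E1) $\|Y\|_\infty\le C\sqrt L$.

(E2) *On each block $Q$, $\sum_Q\epsilon_i^2\le CH$ and $\sum_{i\pm2\in Q}(\Delta^2Y_i)^2\ge cH$. If $\zeta$ is any of the sequences $\xi_i$, $e^{2\tau_{0i}}\xi_i$, $\epsilon_i^2-1$, then for all $C^1$ functions $f$,*
$$\Big|\sum f_i\zeta_i\Big|\le CL\sqrt H\sum_Q|f|_Q.$$

(E3) *No three consecutive values $|\Delta^2Y_i|$ are all below $n^{-2/5}$.*

(E4) *$|T_k(Y)T_{k+1}(Y)|\ge1/(nL^2)$ whenever both factors are defined, and $|T_k(Y)|\ge1/L$ for $|k-n/2|\le\sqrt L$.*

(E5) *For every $y\in[n^{\alpha-1},1]$, at least $n^{\alpha/2}$ sites $p\le n/L$ have $y\le|T_p(Y)|\le4y$.*

(E6) *Every interval of at least $CL$ sites contains a $p$ with $Y_p\ge A_0$ and $|Y_i|\le|i-p|$ for all $i\ne p$.*

(E7) *For a constant $c_1>0$ and $\ell=c_1L$, some site $o$ at distance at least $L^4$ from the ends satisfies* (6.1).

**Proof.** The $Y_i$ are independent normal variables with bounded means, and with variances bounded above and below. This gives (E1).

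(E2) By Bernstein's inequality and a union bound, all partial sums of each $\zeta$ within blocks are at most $L\sqrt H$ in absolute value. This gives the first assertion, and the last follows by summation by parts. For the second, apply a binomial bound to the events $|\Delta^2Y_i|\ge1$ at every fifth site. These events are independent, with probabilities bounded below.

(E3) Three consecutive fourth differences have a bounded joint density. So the failure probability is $O(n\cdot n^{-6/5})$.

(E4) Given $Y_{k+1},Y_{k+2},\dots$, the variable $T_k(Y)$ has a bounded density. Hence, for small $s$,
$$P(|T_kT_{k+1}|\le s)\le\mathrm E\min(1,Cs/|T_{k+1}|)\le Cs\log(1/s).$$
The two failure probabilities are therefore $O(1/L)$ and $O(L^{-1/2})$.

(E5) As $p$ runs over multiples of $N+2$, the $T_p(Y)$ are independent. Each satisfies $P(y\le|T_p|\le2y)\ge cy$ for $y\le2$. The expected number of successes is thus at least $cn^\alpha/L^2$. Apply a binomial bound to each of the $O(L)$ relevant dyadic values of $y$.

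(E6) Fix a large integer $D$ and an interval of $m=\lceil C'L\rceil$ sites. Call $p$ a candidate if $Y_p\ge A_0$ and $|Y_i|\le1$ for $0<|i-p|\le D$. By considering disjoint neighborhoods, we see that the interval contains at least $e^{-CD}m$ candidates, except with probability $e^{-c(D)m}$.

A candidate can fail the required condition only if it lies within distance $|Y_i|$ of another site $i$ with $|Y_i|>D$. On (E1), the number of failures is therefore at most $\sum2|Y_i|1\{|Y_i|>D\}$, where the sum is over at most $3m$ sites. The exponential of each summand has mean at most $1+Ce^{-cD^2}$. For large $D$, Chernoff's bound shows that the sum is below $e^{-CD}m$, except with probability $e^{-c(D)m}$. Take $C'$ large and sum over intervals.

(E7) For $x\le1$ we have $P(Y_j^2\le\varphi(x))\ge cx$. For $x\ge1$ this probability is at least $\exp(-Ce^{-c\sqrt x})$. Since $\sum_{k\le\ell}\log(\ell/k)\le\ell$, the inequalities (6.1) for $|j-o|\le L^4$ hold together with probability at least $e^{-C\ell}$. This is at least $n^{-1/2}$ when $c_1\le1$ is small.

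There are at least $cn/L^4$ independent trials, so one succeeds with probability tending to one. For $|j-o|>L^4$, the right side of (6.1) exceeds $L^{3/2}$, and (E1) suffices. *Q.E.D.*
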